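\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\dist}{dist}

\title{Non-instantaneous Impulsive Riemann--Liouville Systems:\\
A Short Proof of Approximate Controllability\\ under a Range Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the approximate controllability theorem of Sahijwani,
Sukavanam and Haq for Riemann--Liouville systems with non-instantaneous impulses
in Banach spaces. The nonlinearity is Lipschitz, the control operator satisfies a
range condition on the last interval with controls that leave the past
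undisturbed, and the constants satisfy one smallness inequality. These
assumptions follow from those used in the original proof. No sequence of controls
is constructed: the best constant $c$ in an estimate for the distance to the
reachable set satisfies $c\le\theta c$ with $\theta<1$, and so vanishes. The
semigroup need not be differentiable, and the impulses need not be small or
Lipschitz. We also explain why the original statement has to be read with the
additional hypotheses that its proof uses.
\end{abstract}

\section{Introduction}\label{s1}

A control system is approximately controllable if its state can be brought
arbitrarily close to any target at a prescribed time. For semilinear evolution
equations, H.~X.~Zhou \cite{Zhou} obtained this property from a range condition
on the control operator, by correcting the control infinitely many times. Naito
\cite{Naito} studied a related geometric range condition.

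Liu and Li \cite{LiuLi} carried Zhou's method over to Riemann--Liouville
equations, and the same sequence method was applied to fractional systems with
delay in \cite{LLT}. Non-instantaneous impulses, which act over whole intervals,
were introduced by Hern\'andez and O'Regan \cite{HO}. Sahijwani, Sukavanam and
Haq \cite{SSH} combined the two settings in the system
\begin{equation}\label{sys}
\begin{aligned}
&{}_0D_t^\eta z(t)=Az(t)+Bu(t)+h(t,z(t)), && t\in(p_r,t_{r+1}],\ 0\le r\le m,\\
&z(t)=\psi_r(t,z(t_r^-)), && t\in(t_r,p_r],\ 1\le r\le m,\\
&{}_{p_r}I_t^{1-\eta}z(t)|_{t=p_r}=\psi_r(p_r,z(t_r^-)), && 1\le r\le m,\\
&{}_0I_t^{1-\eta}z(t)|_{t=0}=z_0\in Z.
\end{aligned}
\end{equation}
Here $0<\eta<1$, $1/\eta<q<\infty$ and $0=p_0<t_1<p_1<\dots<p_m<t_{m+1}=a$.
The spaces $Z$ and $U$ are Banach spaces, $A$ generates a $C_0$-semigroup $T(t)$
on $Z$, and $B:L^q([0,a];U)\to L^q([0,a];Z)$ is linear. The maps $h$ and $\psi_r$
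take $[0,a]\times Z$ and $[t_r,p_r]\times Z$ into $Z$. Since the derivative has
lower limit $0$, the equation on each interval contains a memory of all the
earlier ones. The proof of the main result of \cite{SSH}, its Theorem~2,
estimates this memory in a weighted norm and then runs Zhou's iteration on each
interval in turn.

We prove approximate controllability for Lipschitz $h$, assuming that mild
solutions exist, that Zhou's range condition holds on $(p_m,a]$ with controls
that leave the past undisturbed, and that one smallness inequality holds
(Theorem~\ref{main}). Existence follows from mild regularity assumptions
(Theorem~\ref{exist}). Corollary~\ref{cor} recovers the theorem of \cite{SSH}
under the hypotheses used in its proof. The shorter list printed in that theorem
is not sufficient, as explained in Section~\ref{s5}.

The proof is simpler in three ways.
\begin{itemize}
\item[(i)] We subtract one fixed trajectory and vary the control only on the last
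interval. The impulses, the memory and the initial singularity cancel, so the
controllability proof estimates none of them.
\item[(ii)] One inequality, $c\le\theta c$, replaces the sequence of controls,
its Cauchy estimate and the summation of errors.
\item[(iii)] The linear input map has dense range by an approximate identity
argument. The derivative of $T_\eta$ and the domain $D(A)$ play no role.
\end{itemize}

The single correction step behind (ii) is Zhou's, and absorbing a finite best
constant is a standard device in analysis. The underlying principle, that
approximate surjectivity survives small Lipschitz perturbations, belongs to the
Lyusternik--Graves circle of ideas \cite{Graves}. Cibulka
\cite[Theorem~5.1]{Cibulka} proves a general local version by way of an
approximate Ekeland principle. Steering only near the final time is also a known
idea; in \cite{BG,HP} it is used on a shrinking interval, under boundedness or
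growth conditions on the nonlinearity. None of these results is invoked below.

Section~\ref{s2} fixes notation and Section~\ref{s3} describes mild solutions.
Existence is proved in Section~\ref{s4} and controllability in Section~\ref{s5}.
Sections~\ref{s6} and~\ref{s7} contain two examples and closing remarks.

\section{Preliminary facts}\label{s2}

Put $J_r=(p_r,t_{r+1}]$, $\ell_r=t_{r+1}-p_r$ and $\tau=\max_r\ell_r$. Let $X_r$
be the space of continuous $z:J_r\to Z$ for which $(t-p_r)^{1-\eta}z(t)$ is
bounded. The space $PC_{1-\eta}$ consists of the functions $z:(0,a]\to Z$ that
belong to $X_r$ on each $J_r$ and are bounded and continuous on each $(t_r,p_r]$.

\begin{definition}
For $\alpha>0$, the Riemann--Liouville integral and derivative and the
Mittag-Leffler function are
\[
{}_pI_t^\alpha f(t)=\int_p^t\frac{(t-s)^{\alpha-1}}{\Gamma(\alpha)}f(s)\,ds,\qquad
{}_pD_t^\eta=\frac{d}{dt}\,{}_pI_t^{1-\eta},\qquad
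E_\eta(x)=\sum_{n=0}^\infty\frac{x^n}{\Gamma(n\eta+1)}.
\]
\end{definition}

On $J_r$ we write $I^\alpha$ for ${}_{p_r}I_t^\alpha$ and $\|\cdot\|_q$ for the
$L^q$ norm. The beta integral and Young's convolution inequality give
\begin{equation}\label{young}
I^\alpha I^\beta=I^{\alpha+\beta},\qquad
\|I^\alpha f\|_q\le\frac{\ell_r^\alpha}{\Gamma(\alpha+1)}\|f\|_q .
\end{equation}

As in \cite{ZJ,SSH}, set
$T_\eta(t)=\eta\int_0^\infty\theta\,\xi_\eta(\theta)T(t^\eta\theta)\,d\theta$.
Here $\xi_\eta$ is the Wright probability density on $(0,\infty)$, whose $n$th
moment is $n!/\Gamma(n\eta+1)$ \cite[Appendix~F]{Mainardi}. In particular all its
exponential moments are finite. As $\|T(t)\|$ grows at most exponentially,
dominated convergence shows that $T_\eta$ is strongly continuous on $[0,\infty)$
and that, for some constant $M$,
\begin{equation}\label{M}
T_\eta(0)=\frac{\mathrm{Id}}{\Gamma(\eta)},\qquad
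\|T_\eta(t)\|\le\frac{M}{\Gamma(\eta)}\quad(0\le t\le\tau).
\end{equation}
For a bounded semigroup one may take $M=\sup_{t\ge0}\|T(t)\|$. In \cite{SSH},
$M$ is introduced as a bound for $T$ on $[0,a]$, but it enters the estimates only
through \eqref{M}. Since $T_\eta$ involves $T$ at all times, we take \eqref{M} as
the meaning of $M$ throughout.

Define
\[
K_rf(t)=\int_{p_r}^t(t-s)^{\eta-1}T_\eta(t-s)f(s)\,ds,\qquad t\in[p_r,t_{r+1}].
\]
Because $q>1/\eta$, the kernel $s^{\eta-1}$ lies in $L^{q/(q-1)}(0,\ell_r)$. By
H\"older's inequality and the continuity of translations in $L^q$, the operator
$K_r$ is bounded from $L^q(J_r;Z)$ into $C([p_r,t_{r+1}];Z)$.

\section{Construction of mild solution}\label{s3}

Let $z\in PC_{1-\eta}$ and $r\ge1$. Splitting the integral in ${}_0D_t^\eta z$ at
$p_r$ produces the memory term
\[
\phi_r(t)=\frac{\eta}{\Gamma(1-\eta)}\int_0^{p_r}\frac{z(s)}{(t-s)^{1+\eta}}\,ds,
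\qquad t\in J_r .
\]
We collect the contribution of the past in
\[
g_0(t)=t^{\eta-1}T_\eta(t)z_0,\qquad
g_r(t)=(t-p_r)^{\eta-1}T_\eta(t-p_r)z(p_r)+K_r\phi_r(t).
\]
Thus $g_r$ \emph{depends only on the restriction of $z$ to $(0,p_r]$}.

Moreover $g_r\in X_r$. Indeed, $z$ is integrable on $(0,p_r)$ and bounded on
$(t_r,p_r]$, so $\phi_r$ is continuous on $J_r$ and
$\|\phi_r(t)\|\le C(t-p_r)^{-\eta}$. After the substitution
$s=p_r+\sigma(t-p_r)$, the integrand of $K_r\phi_r(t)$ is dominated by a multiple
of $(1-\sigma)^{\eta-1}\sigma^{-\eta}$. Hence $K_r\phi_r$ is bounded and
continuous on $J_r$.

The following are the definitions of \cite{SSH}, in this notation.

\begin{definition}
A function $z\in PC_{1-\eta}$ is a \emph{mild solution} of \eqref{sys} for the
control $u\in L^q([0,a];U)$ if $z(t)=\psi_r(t,z(t_r))$ on $(t_r,p_r]$ for
$1\le r\le m$, and
\begin{equation}\label{mild}
z=g_r+K_r\bigl(Bu+h(\cdot,z)\bigr)\quad\text{on }J_r,\qquad 0\le r\le m.
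\end{equation}
\end{definition}

\begin{definition}
The \emph{reachable set} consists of the final values $z(a)$ of all mild
solutions, for all controls. The system is \emph{approximately controllable} on
$[0,a]$ if this set is dense in $Z$.
\end{definition}

\section{Existence of mild solution}\label{s4}

We use the following assumptions.
\begin{itemize}
\item[(A1)] The map $h$ is strongly measurable in $t$, and there are constants
$\kappa_r$ with $\|h(t,x)-h(t,y)\|\le\kappa_r\|x-y\|$ for $t\in J_r$ and
$x,y\in Z$.
\item[(A2)] For each $r$, $h(\cdot,z)\in L^q(J_r;Z)$ whenever $z\in X_r$, and
$\psi_r(\cdot,x)$ is continuous on $[t_r,p_r]$ for every $x\in Z$.
\end{itemize}
One lemma serves both for existence and for controllability. Its proof is the
Picard argument in Weissinger's form \cite{Weis}, with the forcing term as the
unknown.

\begin{lemma}\label{lem}
Let $H:J_r\times Z\to Z$ be strongly measurable in the first variable and
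$\kappa$-Lipschitz in the second, with $H(\cdot,0)\in L^q(J_r;Z)$. For every
$v\in L^q(J_r;Z)$ there is exactly one $f_v\in L^q(J_r;Z)$ such that
\[
f_v=v+H(\cdot,K_rf_v).
\]
With $L=E_\eta(M\kappa\ell_r^\eta)-1$, we have for all $v,v'\in L^q(J_r;Z)$
\begin{equation}\label{stab}
\|f_{v+v'}-f_v-v'\|_q\le L\|v'\|_q .
\end{equation}
\end{lemma}

\begin{proof}
The map $P_vf=v+H(\cdot,K_rf)$ takes $L^q(J_r;Z)$ into itself. By \eqref{M} it
satisfies, pointwise on $J_r$,
\[
\|P_vf-P_v\tilde f\|\le M\kappa\,I^\eta\|f-\tilde f\| .
\]
Iterating and using \eqref{young}, we see that $P_v^n$ is Lipschitz on $L^q$ with
constant $\alpha_n=(M\kappa\ell_r^\eta)^n/\Gamma(n\eta+1)$, and
$\sum_{n\ge1}\alpha_n=L$. For any $f$ we thus have
$\|P_v^{n+1}f-P_v^nf\|_q\le\alpha_n\|P_vf-f\|_q$. So $P_v^nf$ converges to a fixed
point $f_v$, which is unique because $\alpha_n\to0$, and
\[
\|f_v-P_vf\|_q\le L\|P_vf-f\|_q .
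\]
Apply this with $v+v'$ in place of $v$ and with $f=f_v$. Since
$P_{v+v'}f_v=f_v+v'$, the result is \eqref{stab}.
\end{proof}

\begin{theorem}\label{exist}
Under (A1) and (A2), the system \eqref{sys} has exactly one mild solution for
each control $u\in L^q([0,a];U)$.
\end{theorem}

\begin{proof}
Proceed by induction on $r$. Once $z$ is determined on $(0,p_r]$, so is
$g_r\in X_r$. Put $H(t,y)=h(t,g_r(t)+y)$. By (A2), a function $z\in X_r$ satisfies
\eqref{mild} if and only if $z=g_r+K_rf$ for some $f\in L^q(J_r;Z)$ with
$f=Bu+H(\cdot,K_rf)$. Lemma~\ref{lem} gives exactly one such $f$. If $r<m$, the
impulse condition then determines $z$ on $(t_{r+1},p_{r+1}]$, where it is bounded
and continuous.
\end{proof}

\section{Controllability results}\label{s5}

From now on $J=J_m$, $\ell=\ell_m$ and $K=K_m$. Define the bounded operator
\[
\F:L^q(J;Z)\to Z,\qquad \F w=Kw(a),
\]
and the linear space of inputs that leave the past undisturbed,
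\[
V=\bigl\{(Bu)|_J:\ u\in L^q([0,a];U),\ Bu=0\text{ a.e. on }(0,p_m)\bigr\}.
\]
We make two further assumptions.
\begin{itemize}
\item[(A3)] There is $\aleph>0$ such that for all $w\in L^q(J;Z)$ and
$\varepsilon>0$ some $v\in V$ satisfies $\|\F w-\F v\|<\varepsilon$ and
$\|v\|_q\le\aleph\|w\|_q$.
\item[(A4)] $\aleph L<1$, where $L=E_\eta(M\kappa_m\ell^\eta)-1$.
\end{itemize}

\begin{theorem}\label{main}
Assume (A1), (A3) and (A4). Assume also that \eqref{sys} has a mild solution for
at least one control, as is the case under (A2). Then \eqref{sys} is
approximately controllable on $[0,a]$.
\end{theorem}

\begin{proof}
\textbf{Step 1: Subtracting a trajectory.}
Fix a control $u^*$ with mild solution $z^*$, and apply Lemma~\ref{lem} on $J$ to
\[
H(t,y)=h(t,z^*(t)+y)-h(t,z^*(t)).
\]
Let $v\in V$ come from the control $u$. Put $z=z^*$ on $(0,p_m]$ and
$z=z^*+Kf_v$ on $J$. Then $z$ is a mild solution for $u^*+u$. Indeed, nothing has
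changed on $(0,p_m]$, so $g_m$ is unchanged, and \eqref{mild} on $J$ follows by
adding $Kf_v=K\bigl(v+h(\cdot,z)-h(\cdot,z^*)\bigr)$ to the equation for $z^*$.
The reachable set therefore contains $z^*(a)+R$, where
\[
R=\{\F f_v:\ v\in V\}.
\]
It suffices to show that $R$ is dense.

\smallskip\noindent\textbf{Step 2: The best constant is zero.}
Let $c\ge0$ be the least constant such that
\begin{equation}\label{best}
\dist\bigl(\F(f_v+w),R\bigr)\le c\,\|w\|_q
\qquad\text{for all }v\in V,\ w\in L^q(J;Z).
\end{equation}
Since $\F f_v\in R$, we have $c\le\|\F\|<\infty$. Given $v$, $w$ and
$\varepsilon>0$, choose $v'\in V$ for $w$ as in (A3), and put
$w'=f_v+v'-f_{v+v'}$. By \eqref{stab}, $\|w'\|_q\le\aleph L\|w\|_q$, and
\[
\F(f_v+w)=\F(f_{v+v'}+w')+(\F w-\F v').
\]
Applying \eqref{best} to the pair $(v+v',w')$ gives
\[
\dist\bigl(\F(f_v+w),R\bigr)\le c\,\aleph L\|w\|_q+\varepsilon .
\]
As $\varepsilon$ is arbitrary, $c\le\aleph L\,c$, and (A4) forces $c=0$. Every
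element of $L^q(J;Z)$ has the form $f_v+w$, so the range of $\F$ lies in
$\overline R$.

\smallskip\noindent\textbf{Step 3: The range of $\F$ is dense.}
For $x\in Z$ and $0<\delta<\ell$, let $w_\delta$ equal
$\Gamma(\eta+1)\delta^{-\eta}x$ on $(a-\delta,a]$ and $0$ elsewhere. By \eqref{M}
and strong continuity,
\[
\F w_\delta=\Gamma(\eta+1)\int_0^1\sigma^{\eta-1}T_\eta(\delta\sigma)x\,d\sigma
\longrightarrow x\qquad(\delta\to0).
\]
Hence $\overline R=Z$.
\end{proof}

It remains to check that Theorem~\ref{main} contains \cite[Theorem~2]{SSH}. That
theorem lists the hypotheses (H0), (H1), (H3)--(H5) of \cite{SSH} and
differentiability of the semigroup. None of these involves $B$, and for $B=0$ the
reachable set is a single point. The proof there also uses (H8), together with a
lemma that assumes (H2), (H6) and (H7). The theorem must therefore be read with
the full list (H0)--(H8). We need only the following parts of it, with the usual
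understanding that $h$ is strongly measurable in $t$.
\begin{itemize}
\item[(H2)] $\|h(t,x)\|\le\varsigma(t)+d\,(t-p_r)^{1-\eta}\|x\|$ for a.e.\
$t\in J_r$, where $\varsigma\in L^q$ and $d>0$.
\item[(H3)] The maps $\psi_r$ are continuous.
\item[(H5)] $\|h(t,x)-h(t,y)\|\le\tilde\kappa\,(t-p_r)^{1-\eta}\|x-y\|$ for
$t\in J_r$.
\item[(H7)] $\mu E_\eta(M\tilde\kappa\tau)<1$, for a certain constant $\mu\ge0$.
\item[(H8)] For $r=m$: the range condition (A3) holds, and
\begin{equation}\label{old}
\aleph\,\bigl[\tilde\kappa\,\ell^{1/q}+S\bigr]\,
\frac{\varrho\,E_\eta(M\tilde\kappa\tau)}{1-\mu E_\eta(M\tilde\kappa\tau)}<1,
\qquad
\varrho=\frac{M}{\Gamma(\eta)}\Bigl(\frac{q-1}{q\eta-1}\Bigr)^{1-1/q}\tau^{1-1/q},
\end{equation}
where $S\ge0$ is the contribution of the memory term.
\end{itemize}

\begin{remark}\label{rem}
Two points in (H8) need comment.

(a) The controls of (H8) are used in \cite{SSH} as controls on the current
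interval that do not affect the earlier trajectory. The space $V$ makes this
explicit. If $B$ acts pointwise in time it is automatic, since $u$ can be set to
zero outside $J$. For an arbitrary linear $B$ the theorem is false without it
(Example~\ref{ex2}).

(b) The formula for $S$ in \cite{SSH} contains
$\ell^{1/q-\eta}(1-\eta q)^{-1/q}$. This stands for the $L^q(J)$ norm of
$(t-p_m)^{-\eta}$, which is infinite because $\eta q>1$. We use only $S\ge0$, so
the next result holds whatever nonnegative value is given to $S$, including $S=0$.
\end{remark}

\begin{corollary}[{\cite[Theorem~2]{SSH}}]\label{cor}
Under (H2), (H3), (H5), (H7) and (H8) as stated above, the system \eqref{sys} is
approximately controllable on $[0,a]$.
\end{corollary}

\begin{proof}
Hypothesis (H5) gives (A1) with $\kappa_r=\tilde\kappa\ell_r^{1-\eta}$, and (H2)
and (H3) give (A2). Only (A4) remains. Put
$x=M\kappa_m\ell^\eta=M\tilde\kappa\ell$. Log-convexity of $\Gamma$ gives
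$\Gamma(n\eta+1)\Gamma(\eta+1)\le\Gamma((n+1)\eta+1)$, and H\"older's inequality
gives $1/\eta=\int_0^1s^{\eta-1}ds\le\bigl(\frac{q-1}{q\eta-1}\bigr)^{1-1/q}$.
Since $\ell\le\tau$, it follows that
\[
L=E_\eta(x)-1\le\frac{x}{\eta\,\Gamma(\eta)}E_\eta(x)
\le\tilde\kappa\,\ell^{1/q}\varrho\,E_\eta(M\tilde\kappa\tau).
\]
By (H7) the denominator in \eqref{old} lies in $(0,1]$. So $\aleph L$ is at most
the left side of \eqref{old}, and Theorem~\ref{main} applies.
\end{proof}

\section{Examples}\label{s6}

In both examples $\eta=2/3$, $q=2$, $M=1$, and the spaces are real.

\begin{example}
Let $A$ be the Dirichlet Laplacian on $Z=L^2(0,\pi)$, with orthonormal
eigenfunctions $e_n$ and eigenvalues $-n^2$. Following \cite{Naito}, let $U$ be
the closed span of $e_2,e_3,\dots$ and put
$(Bu)(t)=u(t)+2\langle u(t),e_2\rangle e_1$. This operator does not have dense
range. Let $h(t,z)=\delta(z+\sin z)$ and let the $\psi_r$ be any continuous maps.
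Then (A1) holds with $\kappa_r=2|\delta|$, and (A2) holds because
$X_r\subset L^2(J_r;Z)$.

We have $T_\eta(t)e_n=\lambda_n(t)e_n$, where $\lambda_1(0)=\lambda_2(0)>0$ and
$\lambda_1(t)>\lambda_2(t)$ for $t>0$. So, with
$k_n(s)=(a-s)^{\eta-1}\lambda_n(a-s)$, the functions $k_1$ and $k_2$ are linearly
independent in $L^2(J)$. Hence there is a constant $C$ such that, for every
$w=\sum w_ne_n\in L^2(J;Z)$, some $u_2\in L^2(J)$ satisfies
\[
2\int_Jk_1u_2=\int_Jk_1w_1,\qquad \int_Jk_2u_2=\int_Jk_2w_2,\qquad
\|u_2\|_2\le C\|w\|_2 .
\]
Take $u=u_2e_2+\sum_{n\ge3}w_ne_n$ on $J$ and $u=0$ elsewhere. Then
$\F Bu=\F w$, and (A3) holds with $\aleph=(1+5C^2)^{1/2}$. The system is therefore
approximately controllable for all sufficiently small $|\delta|$, whatever the
size of the impulses.
\end{example}

\begin{example}\label{ex2}
We show that the condition $Bu=0$ on $(0,p_m)$ cannot be dropped. Take
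$Z=U=\mathbb R$, $A=0$, $h=0$, $z_0=0$, $m=1$, $\psi_1=0$, $t_1=1$ and
$a=p_1+1$. Then $z(a)=\Lambda(Bu)$ for a linear functional $\Lambda$. Let $\chi_r$
be the indicator function of $J_r$. The kernels in $K_0$, $K_1$ and $\phi_1$ are
positive, so $\Lambda(\chi_0)>0$ and $\Lambda(\chi_1)>0$. Define
\[
Bu=\Bigl(\int_0^au(s)\,ds\Bigr)\bigl(\Lambda(\chi_0)\chi_1-\Lambda(\chi_1)\chi_0\bigr).
\]
Then $z(a)=0$ for every control.

Yet on either interval $J_r$, taken alone, $Bu$ can be any constant $\gamma$. For
$w\in L^2(J_r)$, the choice $\gamma=\frac23\int_{J_r}(t_{r+1}-s)^{-1/3}w(s)\,ds$
gives $K_r\gamma(t_{r+1})=K_rw(t_{r+1})$ and $|\gamma|\le\frac2{\sqrt3}\|w\|_2$.
So both inequalities of the range condition hold on each interval with
$\aleph=2$. The numerical conditions of \cite{SSH} also hold when $p_1$ is large,
if $S$ is computed with $|1-\eta q|$ in place of $1-\eta q$. Indeed, the constants
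bounding $h$ and $\psi_1$ may be taken arbitrarily small, and the other terms in
those conditions are $O\bigl((p_1-1)^{-2/3}\bigr)$.
\end{example}

\section{Concluding remarks}\label{s7}

For a Lipschitz nonlinearity satisfying (A2), approximate controllability of
\eqref{sys} follows from the range condition (A3) and the inequality (A4), both of
which concern only the last interval. The argument uses the stability estimate
\eqref{stab} and the absorption in Step~2. It needs no compactness or
differentiability of the semigroup and no condition on the spacing of the
impulses. It also covers all orders $0<\eta<1$, whereas the hypothesis
$1/\eta<q<1/(1-\eta)$ of \cite{SSH} requires $\eta>1/2$. We do not claim that the
constant in (A4) is optimal.

\end{document}
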